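\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\def\beginofproof{\noindent {\bf Proof. }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stopping Set Enumerators of Arbitrary and Asymptotically Optimal Parity-Check Matrices of Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdel-Ghaffar and Weber enumerated the stopping sets of the full-rank parity-check matrix of the binary Hamming code of length $n=2^m-1$. We extend their expression to every parity-check matrix of this code. We then determine the least number of stopping sets of size $l$ that a parity-check matrix with $r$ distinct non-zero rows can have, up to a factor that tends to one as $m\to\infty$, uniformly for $3\le l\le n$ and $m\le r\le n$. For each size, almost all matrices attain this estimate. For $3\le l\le m/\log_2m$, the minimum is asymptotic to $\binom nl((1-l2^{-l})^r+2^{-m})$.
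\end{abstract}

\section{Introduction}

Let $m\ge3$, $n=2^m-1$, and $V=\F^m$. We index the positions of the $[n,n-m,3]$ Hamming code by the non-zero vectors ${\bf c}\in V$. Each ${\bf h}\in V$ gives a dual codeword, with entry ${\bf h}\cdot{\bf c}$ in position $\bf c$. Zero rows and repeated rows play no role in decoding, so we exclude them. A parity-check matrix $\bf H$ with $r$ rows is then specified by a set
$${\cal M}=\{{\bf h}_1,\ldots,{\bf h}_r\}\subseteq V\setminus\{{\bf 0}\}$$
that spans $V$. Thus $m\le r\le n$, and the full-rank matrix has $r=m$.

A set of positions is a {\em stopping set} if no row of $\bf H$ has exactly one non-zero entry in these positions. We write $S_l$ for the number of stopping sets of size $l$ and $A_l$ for the number of codewords of weight $l$. Then $S_0=1$, $S_1=S_2=0$, and $S_l\ge A_l$. We denote by $S_l^*(m,r)$ the minimum of $S_l$ over all parity-check matrices with $r$ rows.

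On the binary erasure channel, iterative decoding fails precisely when a non-empty stopping set is erased \cite{Di}. Extra rows remove stopping sets but make the decoder more complex. The function $S_l^*(m,r)$ describes this trade-off.

Both ends of the trade-off are known. For $r=m$, McEliece \cite{McE} found $S_3$, and Abdel-Ghaffar and Weber \cite{AW} proved for all $l$ that
\begin{equation}\label{eqAW}
S_l=\frac1{l!}\sum_{q=0}^l\sum_{v=q}^{\min\{2q,l\}}(-1)^v\binom lv b(q,v)\bigl(2^{l-q}-(l-v)\bigr)^m.
\end{equation}
Here
$$b(q,v)=\sum_{p=0}^v(-1)^p\binom vp s(p+1,p-q+1),$$
and $s(\cdot,\cdot)$ denotes the signed Stirling numbers of the first kind. They deduced that $S_l\sim(2^l-l)^m/l!$ for fixed $l\ge3$, whereas $A_l\sim n^{l-1}/l!$. For $r=n$, all $S_l$ were determined by Jiang, Xia, and Fu \cite{JXF}.

Work on the intermediate range has mainly asked how many rows are needed to eliminate all avoidable stopping sets of small size. Weber and Abdel-Ghaffar \cite{WA} achieved $S_3=A_3$ with $1+m(m-1)/2$ rows. Hollmann and Tolhuizen \cite{HT} showed that $lm/(-\log_2(1-l2^{-l}))$ rows suffice to decode all correctable patterns of at most $l$ erasures. Ahlswede and Aydinian \cite{AA} improved the upper and lower bounds for that problem, though these remain far apart. Averaging over random rows is the standard way to show that good matrices exist \cite{HT,HS,YSBK}. In the converse direction, Hehn {\em et al.}\ \cite{HMLH} used Bonferroni inequalities, and observed that these can be very weak for Hamming codes. We know of no earlier asymptotic determination of $S_l^*(m,r)$ throughout the intermediate range.

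In this paper, we extend (\ref{eqAW}) to every parity-check matrix, and we prove a converse that matches random selection of the rows. As a result, we obtain $S_l^*(m,r)$ up to a factor $1+o(1)$ as $m\to\infty$, uniformly for $3\le l\le n$ and $m\le r\le n$. For $3\le l\le m/\log_2m$, the answer simplifies to
$$S_l^*(m,r)\sim\binom nl\left(\left(1-\frac l{2^l}\right)^r+\frac1{2^m}\right).$$
The converse starts from a linear change of variables that turns the stopping condition into a monotone one.

Section II contains the exact enumeration (Theorem~\ref{Thm1}). Section III develops bounds on the number of stopping sets, and Section IV combines them to obtain the asymptotic minimum (Theorem~\ref{Thm2}).

\section{Computing the Stopping Set Enumerator for Any Parity-Check Matrix}

A tuple $({\bf c}_1,\ldots,{\bf c}_d)\in V^d$ defines a linear map $\phi:V\to\F^d$ by
$$\phi({\bf h})=({\bf h}\cdot{\bf c}_1,\ldots,{\bf h}\cdot{\bf c}_d),$$
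and every linear map arises from exactly one tuple. For $0\le k\le d$, let $N(d,k)$ be the number of these maps for which $\phi({\cal M})$ contains none of the unit vectors ${\bf e}_1,\ldots,{\bf e}_k$. Note that $l$ distinct non-zero vectors form a stopping set exactly when $\phi({\cal M})$ avoids ${\bf e}_1,\ldots,{\bf e}_l$.

Put $\rho=r-m$. Let ${\bf G}=({\bf g}_1,\ldots,{\bf g}_r)$ be a $\rho\times r$ matrix whose rows form a basis for the linear dependencies among ${\bf h}_1,\ldots,{\bf h}_r$. For ${\bf u}\in\F^d$, define
$$\kappa_{d,k}({\bf u})=\begin{cases}2^d-k&\text{if }{\bf u}={\bf 0},\\ -\sum_{a=1}^k(-1)^{u_a}&\text{otherwise.}\end{cases}$$
The following proof combines the sieve for distinct coordinates (cf.\ \cite{LW}) with the character argument behind the MacWilliams identities \cite{MS}.

\begin{theorem}\label{Thm1}
For every parity-check matrix of the Hamming code and $0\le l\le n$,
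$$S_l=\frac1{l!}\sum_{q=0}^l\sum_{v=q}^{\min\{2q,l\}}(-1)^v\binom lv b(q,v)N(l-q,l-v),$$
where
\begin{equation}\label{eqN}
N(d,k)=2^{-d\rho}\sum_{{\bf X}\in\F^{d\times\rho}}\ \prod_{i=1}^r\kappa_{d,k}({\bf X}{\bf g}_i).
\end{equation}
\end{theorem}
\beginofproof
Set ${\bf c}_0={\bf 0}$. The signs of the permutations of $\{0,\ldots,l\}$ that leave $({\bf c}_0,\ldots,{\bf c}_l)$ invariant add up to one if these vectors are distinct, and to zero otherwise. Hence $l!S_l$ is the signed sum, over all permutations $\sigma$, of the number of $\sigma$-invariant tuples for which $\phi({\cal M})$ contains no unit vector.

Suppose that $\sigma$ has $l+1-q$ cycles and has $l-v$ fixed points in $\{1,\ldots,l\}$. An invariant tuple vanishes on the cycle through $0$ and assigns an arbitrary vector to each of the other $l-q$ cycles. The vector $\phi({\bf h})$ has weight one exactly when it is non-zero on a single cycle and that cycle is a fixed point. So $\sigma$ contributes $(-1)^qN(l-q,l-v)$.

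The fixed points can be chosen in $\binom lv$ ways. By inclusion and exclusion, the number of ways to complete $\sigma$ without further fixed points in $\{1,\ldots,l\}$ is
$$\sum_{p=0}^v(-1)^{v-p}\binom vp(-1)^qs(p+1,p-q+1),$$
which equals $(-1)^{v+q}b(q,v)$. Such a completion requires $q\le v\le2q$. This proves the first formula.

The indicator of ${\bf x}\notin\{{\bf e}_1,\ldots,{\bf e}_k\}$ equals $2^{-d}\sum_{\bf u}\kappa_{d,k}({\bf u})(-1)^{{\bf u}\cdot{\bf x}}$. Multiply these expansions for ${\bf x}=\phi({\bf h}_1),\ldots,\phi({\bf h}_r)$ and sum over $\phi$. The sum of $(-1)^{\sum_i{\bf u}_i\cdot\phi({\bf h}_i)}$ is $2^{dm}$ if every row of the matrix $({\bf u}_1,\ldots,{\bf u}_r)$ is a dependency, and it is zero otherwise. These matrices are the products $\bf XG$, which gives (\ref{eqN}).
\endofproof

For $r=m$, the sum in (\ref{eqN}) has the single term $(2^d-k)^m$, and we recover (\ref{eqAW}).

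\begin{example}
For every parity-check matrix, $N(2,2)=N(1,0)=2^m$ and $N(1,1)=N(0,0)=1$. Therefore,
$$6S_3=N(3,3)-3N(2,1)+2^{m+1}.$$
If $r=m+1$ and the unique dependency involves $w$ rows, then
\begin{align*}
N(3,3)&=5^{m+1-w}\bigl(5^w+3^w+3+3(-1)^w\bigr)/8,\\
N(2,1)&=3^{m+1-w}\bigl(3^w+2+(-1)^w\bigr)/4.
\end{align*}
For $m=3$, the full-rank value $S_3=10$ drops to $8$ if $w=3$, and to $7=A_3$ if $w=4$.
\end{example}

\section{Bounding the Stopping Set Enumerator}

From here on, $l\ge3$, and $\cal M$ is any set of $r$ non-zero vectors with $m\le r\le n$. It need not span $V$. Asymptotic notation refers to $m\to\infty$ and is uniform in $l$, $r$, and $\cal M$ within the stated ranges. We use the convention $0^0=1$. Let
$$\beta=1-l2^{-l},\qquad\lambda=r2^{-l},\qquad y_j=(1-r2^{-m})^{2^{m-l+j}},$$
$$p_d=\prod_{i=0}^{d-1}(1-2^{i-m}),\qquad\gamma_j=\prod_{i=0}^{j-1}(2^j-2^i).$$
Thus $p_d$ is the probability that $d$ random vectors of $V$ are linearly independent. It exceeds $1/4$ for $d\le m$ and vanishes for $d>m$. Define $T_0=p_l\beta^r$,
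$$T_j=\frac{p_{l-j}}{2^{jm}\gamma_j}\,(2^j-1+y_j)^l\qquad(1\le j\le l),$$
and
\begin{equation}\label{eqPhi}
\Phi=\Phi(m,r,l)=T_0+T_1+\cdots+T_l.
\end{equation}
We shall prove that $S_l^*(m,r)\sim\binom nl\Phi$. Note that $\beta^r\le e^{-\lambda l}$ and $y_j\le e^{-2^j\lambda}$. Since $2^{j^2-2}\le\gamma_j\le2^{j^2}$, we also have, for $\max\{1,l-m\}\le j\le l$,
\begin{equation}\label{eqT}
\tfrac14(1-2^{-j})^l\le2^{j(m-l+j)}\,T_j\le4.
\end{equation}

Choose ${\bf c}_1,\ldots,{\bf c}_l$ independently and uniformly from $V$. Let $\cal E$ be the event that $\phi({\cal M})$ contains no unit vector, and put $P=\Pr[{\cal E}]$. If ${\bf c}_1+\cdots+{\bf c}_l={\bf 0}$, then every $\phi({\bf h})$ has even weight. Hence $P\ge2^{-m}$.

Let $P_{d,k}=2^{-md}N(d,k)$. For $k\le d\le m$, let $Q_{d,k}$ be the probability that the image of $\cal M$ under a uniformly random linear {\em surjection} $V\to\F^d$ avoids ${\bf e}_1,\ldots,{\bf e}_k$. By a change of basis, both probabilities are unchanged if the unit vectors are replaced by any $k$ linearly independent vectors.

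Consider the space $K=\{{\bf u}\in\F^l:\sum_au_a{\bf c}_a={\bf 0}\}$. It equals a prescribed $j$-dimensional subspace with probability $p_{l-j}2^{-jm}$. Given $K$, the map $\phi$ is a uniform surjection onto $K^\perp$. The number $z(K)$ of unit vectors in $K^\perp$ is the number of coordinates on which $K$ vanishes. Consequently, for $l-j\le m$, the probability $R_j=\Pr[{\cal E},\ \dim K=j]$ satisfies
\begin{equation}\label{eqR}
R_j=p_{l-j}2^{-jm}\sum_{\dim K=j}Q_{l-j,z(K)}.
\end{equation}
Each $K$ has $\gamma_j$ generator matrices. So, for $0\le\theta\le1$,
\begin{equation}\label{eqY}
\sum_{\dim K=j}\theta^{z(K)}=\frac1{\gamma_j}\sum_{{\rm rank}\,{\bf Y}=j}\theta^{z({\bf Y})},
\end{equation}
where $\bf Y$ runs over $j\times l$ matrices and $z({\bf Y})$ counts zero columns. Without the rank condition, the last sum would equal $(2^j-1+\theta)^l$.

\begin{lemma}\label{LemAv}
The average of $P$ over all $r$-sets $\cal M$ is at most $\Phi$. In particular, $\Phi\ge2^{-m}$.
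\end{lemma}
\beginofproof
Fix $\phi$ with $\dim K=j$. The event $\cal E$ requires $\cal M$ to avoid $F=z(K)2^{m-l+j}$ non-zero vectors. This has probability
$$\binom{n-F}r\Big/\binom nr=\binom{n-r}F\Big/\binom nF,$$
which is at most both $(1-F2^{-m})^r$ and $(1-r2^{-m})^F$. For $j=0$, the first bound equals $\beta^r$. For $j\ge1$, the second equals $y_j^{z(K)}$. Summing over $K$ with (\ref{eqY}) shows that the average of $R_j$ is at most $T_j$.
\endofproof

\begin{lemma}\label{LemSets}
For $3\le l\le2m$, we have $S_l=(1+o(1))\binom nlP$.
\end{lemma}
\beginofproof
We have $P=l!S_l2^{-ml}+\Delta$, where $\Delta$ is the probability that $\cal E$ occurs and $K$ contains a vector of weight one or two. As $l!\binom nl\sim2^{ml}$, it suffices to show that $\Delta=o(P)$.

Let ${\bf u}$ have weight $w\ge1$. Given ${\bf u}\in K$, the map $\phi$ is a uniform linear map into the hyperplane ${\bf u}^\perp$, which contains $l-w$ unit vectors. Thus $\Pr[{\cal E},\ {\bf u}\in K]=2^{-m}P_{l-1,l-w}$, and
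$$\Delta\le\binom{l+1}22^{-m}P_{l-1,l-2}.$$

Under a uniform linear map, the images of the elements of $\cal M$ are uniform and pairwise independent. Chebyshev's inequality therefore gives $P_{l-1,l-2}\le P_{l-1,1}\le2^{l-1}/r$. Hence $\Delta\le l^22^lP/m$, which settles the case $l\le\frac12\log_2m$.

For larger $l$, apply the Bonferroni inequality to the events $\{{\cal E},\ {\bf u}\in K\}$ with $\bf u$ of weight three. Any two of them occur together with probability at most $2^{-2m}$, so
$$\binom l32^{-m}P_{l-1,l-3}\le P+l^62^{-2m}=(1+o(1))P.$$
Since $P_{l-1,l-2}\le P_{l-1,l-3}$, we obtain $\Delta=O(P/l)$.
\endofproof

We now introduce the change of variables
$${\bf w}_1={\bf c}_1+\cdots+{\bf c}_l,\qquad{\bf w}_{a+1}={\bf w}_1+{\bf c}_a\quad(1\le a<l).$$
It is invertible, so the ${\bf w}_a$ are again independent and uniform. The vector $\phi({\bf h})$ has weight one if and only if ${\bf x}=({\bf h}\cdot{\bf w}_1,\ldots,{\bf h}\cdot{\bf w}_l)$ has $x_1=1$ and at most one zero entry. Let $f_l({\bf x})=0$ for these $l$ patterns and $f_l({\bf x})=1$ otherwise. For $0\le t<l$ and ${\bf x}\in\{0,1\}^t$, put
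$$f_t({\bf x})=\tfrac12\bigl(f_{t+1}({\bf x},0)+f_{t+1}({\bf x},1)\bigr).$$
The function $f_l$ is non-increasing in every coordinate, and hence so is every $f_t$. This allows repeated use of the positivity principle familiar from Sullivan's coset inequality \cite{Sul}.

\begin{lemma}\label{LemMon}
For $0\le t\le l$,
$$\Pr[{\cal E}\mid{\bf w}_1,\ldots,{\bf w}_t]\ge\prod_{{\bf h}\in\cal M}f_t({\bf h}\cdot{\bf w}_1,\ldots,{\bf h}\cdot{\bf w}_t).$$
In particular, $P\ge\beta^r$.
\end{lemma}
\beginofproof
Equality holds for $t=l$. To pass from $t+1$ to $t$, use monotonicity to write
$$f_{t+1}({\bf x},x_{t+1})=f_t({\bf x})+(-1)^{x_{t+1}}\delta({\bf x}),\qquad\delta({\bf x})\ge0.$$
Expand the product over $\cal M$ and average over ${\bf w}_{t+1}$. For every ${\cal Z}\subseteq\cal M$, the average of $\prod_{{\bf h}\in\cal Z}(-1)^{{\bf h}\cdot{\bf w}_{t+1}}$ is zero or one. So all terms are non-negative, and the term with ${\cal Z}=\emptyset$ is the required product. Finally, $f_0=\beta$.
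\endofproof

The next lemma shows that the bounds $\beta^r$ and $2^{-m}$ essentially add. The rank estimate in its proof is the one used for undetected error probabilities in \cite{AG,BA}.

\begin{lemma}\label{LemAdd}
We have $P\ge(1-2^{-m/50})(\beta^r+2^{-m})$.
\end{lemma}
\beginofproof
Put $x=l2^{-l}\le3/8$, so that $f_1(0)=1$ and $f_1(1)=1-2x$. Let $\cal Z$ contain each element of $\cal M$ independently with probability $2x$. Then $\prod_{\bf h}f_1({\bf h}\cdot{\bf w}_1)$ is the probability that $\cal Z$ is orthogonal to ${\bf w}_1$. By Lemma~\ref{LemMon} with $t=1$,
\begin{align*}
P&\ge\E\,2^{-{\rm rank}\,\cal Z}\ge\E\max\{2^{-|{\cal Z}|},2^{-m}\}\\
&\ge\E\,2^{-|{\cal Z}|}+2^{-m}-2^{-m/2}\,\E\,2^{-|{\cal Z}|/2}\\
&=\beta^r+2^{-m}-2^{-m/2}\bigl(1-(2-\sqrt2)x\bigr)^r.
\end{align*}
The inequality $1-(2-\sqrt2)x\le(1-x)^{0.52}$ holds at $x=0$. It also holds at $x=3/8$, where the two sides are $0.780\ldots$ and $0.783\ldots$. By concavity, it holds in between. Hence the subtracted term is at most
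$$2^{-m/50}(2^{-m})^{0.48}(\beta^r)^{0.52}\le2^{-m/50}(\beta^r+2^{-m}).$$
\endofproof

For large $l$, we must also count linearly dependent tuples accurately. We use the Cauchy--Schwarz argument for cubes that underlies the uniformity norms of Gowers \cite{Gow}.

Let $\cal B$ be a subset of a binary vector space. Choose $\bf x$ and ${\bf z}_1,\ldots,{\bf z}_i$ independently and uniformly in that space, and put
$$\omega=\Pr\nolimits_{\bf x}[{\bf x}+{\rm span}({\bf z}_1,\ldots,{\bf z}_i)\subseteq{\cal B}],\qquad C_i({\cal B})=\E\,\omega.$$
Then $C_0({\cal B})$ is the density of $\cal B$. Since $\bf x$ and ${\bf x}+{\bf z}_{i+1}$ are independent,
\begin{equation}\label{eqCube}
C_{i+1}({\cal B})=\E\,\omega^2\ge C_i({\cal B})^2.
\end{equation}
For ${\cal B}\subseteq\F^d$, we write $\widehat{\cal B}({\bf u})=2^{-d}\sum_{{\bf x}\in\cal B}(-1)^{{\bf u}\cdot{\bf x}}$. By orthogonality of characters, $C_2({\cal B})=\sum_{\bf u}\widehat{\cal B}({\bf u})^4$.

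For $d\le m$, let ${\cal B}_d\subseteq\F^d$ be the complement of the image of $\cal M$ under a uniform surjection $V\to\F^d$, and let $\alpha_d$ be its density. By symmetry, $Q_{d,k}$ is the expected fraction of the linearly independent $k$-tuples of $\F^d$ that lie in ${\cal B}_d$.

\begin{lemma}\label{LemCube}
If $j\ge0$ and $0\le d=l-j\le m$, then $\E\,\alpha_d\ge y_j-2^{-d}$.
\end{lemma}
\beginofproof
By (\ref{eqCube}), $C_{m-d}(V\setminus{\cal M})\ge y_j$. The vectors ${\bf z}_1,\ldots,{\bf z}_{m-d}$ are linearly dependent with probability at most $2^{-d}$. Given that they are independent, their span is distributed as the kernel of a uniform surjection onto $\F^d$, and $\omega$ is distributed as $\alpha_d$.
\endofproof

\begin{lemma}\label{LemDep}
Let $m/\log_2m<l\le2m$. If $j\ge1$ and $l/3\le d=l-j\le m$, then
\begin{equation}\label{eqRj}
R_j\ge(1-o(1))\,T_j\ \E\left(\frac{2^j-1+\alpha_d}{2^j-1+y_j}\right)^l,
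\end{equation}
uniformly in $j$. Moreover,
\begin{equation}\label{eqRsum}
\sum_{j\ge1}R_j\ge\sum_{j\ge1}T_j-o(\Phi).
\end{equation}
\end{lemma}
\beginofproof
Put $\eta=2^{-d/4}$ and $\theta=\max\{\alpha_d-\eta,0\}$. For $k\le3d/4$, choose $k$ vectors of ${\cal B}_d$ one at a time, each outside the span of its predecessors. At each step there are at least $2^d\theta$ choices. Hence
\begin{equation}\label{eqQ}
Q_{d,k}\ge\E\,\theta^k\qquad(0\le k\le3d/4).
\end{equation}

For a fixed value of $\theta$, give each $j\times l$ matrix $\bf Y$ the probability $\theta^{z({\bf Y})}/(2^j-1+\theta)^l$. The columns are then independent. Each lies in a given hyperplane with probability at most $1/2$, so ${\rm rank}\,{\bf Y}<j$ with probability at most $2^{j-l}=2^{-d}$. Each column is zero with probability at most $2^{-j}$, so the mean and the variance of $z({\bf Y})$ are at most $l2^{-j}\le(d+1)/2$. By Chebyshev's inequality, $z({\bf Y})>3d/4$ with probability $O(1/d)$.

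Combining these estimates with (\ref{eqR}), (\ref{eqY}), and (\ref{eqQ}), we get
$$R_j\ge(1-O(1/d))\frac{p_d}{2^{jm}\gamma_j}\,\E\,(2^j-1+\theta)^l.$$
This implies (\ref{eqRj}), because $2^j-1+\theta\ge(1-\eta)(2^j-1+\alpha_d)$ and $l\eta\to0$.

By Jensen's inequality and Lemma~\ref{LemCube}, the expectation in (\ref{eqRj}) is at least $(1-2^{-d})^l=1-o(1)$. Terms with $d>m$ vanish. If $d<l/3$, then $j>2l/3$ and $m-d>m/3$, so by (\ref{eqT}) these $T_j$ add up to $o(2^{-m})$. As $\Phi\ge2^{-m}$, (\ref{eqRsum}) follows.
\endofproof

The bound (\ref{eqQ}) does not reach $k=d$. For that case, we use a simple instance of the universality of ranks of random matrices (cf.\ \cite{KK}).

\begin{lemma}\label{LemBases}
Let ${\cal B}\subseteq\F^d$ have density $\alpha>0$, and suppose that $|\widehat{\cal B}({\bf u})|\le\xi\alpha$ for all ${\bf u}\ne{\bf 0}$. For every integer $L\ge0$, the fraction of the ordered bases of $\F^d$ that lie in $\cal B$ is at least
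$$\alpha^d\bigl(1-2\xi L-2^{-L}/\alpha\bigr).$$
\end{lemma}
\beginofproof
Let $\mu_i$ be the maximum of $|{\cal B}\cap W|/|{\cal B}|$ over the subspaces $W$ of codimension $i$. This ratio equals $2^{-i}\sum_{{\bf u}\in W^\perp}\widehat{\cal B}({\bf u})/\alpha$, so $\mu_i\le2^{-i}+\xi$. Trivially, also $\mu_i\le2^{-i}/\alpha$. Choosing the basis vectors one at a time shows that the fraction is at least
$$\alpha^d\prod_{i=1}^d\frac{1-\mu_i}{1-2^{-i}}.$$
Each factor is non-negative, and it is at least both $1-2\xi$ and $1-2^{-i}/\alpha$. Use the first bound for $i\le L$ and the second for $i>L$.
\endofproof

\section{Computing the Optimal Stopping Set Enumerator Asymptotically}

We first evaluate $\Phi$ for small $l$.

\begin{lemma}\label{LemSmall}
For $3\le l\le m/\log_2m$, we have $\Phi\sim\beta^r+2^{-m}$.
\end{lemma}
\beginofproof
Since $l=o(m)$, we have $T_0\sim\beta^r$ and $T_1\sim2^{-m}(1+y_1)^l$. Also, $\sum_{j\ge2}T_j=o(2^{-m})$ by (\ref{eqT}).

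If $\lambda\ge\frac12\ln m$, then $y_1\le1/m$, so $T_1\sim2^{-m}$. Otherwise, $l2^{-l}\le3/8$ gives $\beta^r\ge e^{-1.6\lambda l}\ge2^{-0.8m}$. In that case, both $2^{-m}$ and $T_1\le2^{l-m}$ are $o(\beta^r)$.
\endofproof

For large $l$, Lemmas~\ref{LemMon} and \ref{LemDep} already determine the minimum of $P$ to within a factor $2+o(1)$. They cannot simply be added, because the bound $P\ge\beta^r$ may count dependent tuples as well. The next lemma removes this factor.

\begin{lemma}\label{LemMain}
For $3\le l\le2m$, we have $P\ge(1-o(1))\Phi$.
\end{lemma}
\beginofproof
Suppose not. Then there are a constant $c>0$ and a sequence of instances with $m\to\infty$ and $P\le(1-c)\Phi$. We pass to subsequences freely. Implied constants may depend on the sequence.

By Lemmas~\ref{LemAdd} and \ref{LemSmall}, we may assume that $l>m/\log_2m$. From $P\ge\beta^r\ge T_0$ and from (\ref{eqRsum}), respectively, we obtain
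\begin{equation}\label{eqWin}
\sum_{j\ge1}T_j\ge c\,\Phi,\qquad T_0\ge c\,\Phi/2.
\end{equation}
In particular, $l\le m$ and $\Phi=O(e^{-\lambda l})$. For $1\le J\le l$, the inequality $T_J\le\Phi$ and the lower bound in (\ref{eqT}) now give
\begin{equation}\label{eqJ}
\lambda l\le J(m-l+J)\ln2+2^{1-J}l+O(1).
\end{equation}
Taking $J=\lceil\log_2l\rceil$ yields $\lambda l=O((m-l+1)\log^2l)$, and hence $l\lambda^22^{l-m}\to0$. Put $y=y_0=(1-\lambda2^{l-m})^{2^{m-l}}$. It follows that
\begin{equation}\label{eqy}
\ln y=-\lambda+o(1/l),\qquad y^l\ge(1-o(1))\beta^r.
\end{equation}

We may assume that one of the three cases below holds along the whole sequence. In the first two, we show that
\begin{equation}\label{eqGoal}
Q_{l,l}\ge(1-o(1))y^l.
\end{equation}
This gives $R_0=p_lQ_{l,l}\ge(1-o(1))T_0$. Together with (\ref{eqRsum}), it contradicts $P\le(1-c)\Phi$.

\smallskip
{\em Case 1: $\lambda\to0$.}
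The complement of ${\cal B}_l$ has at most $r$ elements. Thus $\alpha_l\ge1-\lambda$, and $|\widehat{{\cal B}_l}({\bf u})|\le\lambda$ for ${\bf u}\ne{\bf 0}$. Lemma~\ref{LemBases} with $L=\lceil\lambda^{-1/2}\rceil$ gives $Q_{l,l}\ge(1-o(1))\E\,\alpha_l^l$. Since $y\to1$, Jensen's inequality and Lemma~\ref{LemCube} yield (\ref{eqGoal}).

\smallskip
{\em Case 2: $\lambda_0\le\lambda\le\ln\ln m$ for a constant $\lambda_0>0$.}
Apply (\ref{eqJ}) with a constant $J$ such that $2^{1-J}\le\lambda_0/2$. This gives $m-l=\Omega(l)$, and so $m-l\ge c'm$ for a constant $c'>0$. By (\ref{eqT}), the $T_j$ with $j>2/c'$ add up to $o(2^{-m})$. In view of (\ref{eqWin}), we may therefore fix $j\ge1$ with $T_j=\Omega(\Phi)$.

As $R_j\le P\le\Phi$, the expectation in (\ref{eqRj}) is bounded. With $\delta=l^{-1/2}$, Markov's inequality gives
$$\Pr[\alpha_{l-j}>y_j+\delta]=O\bigl((1+2^{-j}\delta)^{-l}\bigr)=e^{-\Omega(\sqrt l)}.$$

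Now form $\omega$ for the random set ${\cal B}_l$ and $j$ uniform vectors ${\bf z}_1,\ldots,{\bf z}_j\in\F^l$. Suppose that these vectors are linearly independent, which fails with probability at most $2^{j-l}$. Composing the surjection that defines ${\cal B}_l$ with the quotient map by their span shows that $\omega$ is distributed as $\alpha_{l-j}$. Hence $\Pr[\omega>y_j+\delta]=e^{-\Omega(\sqrt l)}$.

Let $\cal F$ be the event that $\Pr[\omega>y_j+\delta\mid{\cal B}_l]>\delta$. By Markov's inequality again, $\Pr[{\cal F}]=e^{-\Omega(\sqrt l)}$. Outside $\cal F$, (\ref{eqCube}) gives
$$C_2({\cal B}_l)^{2^{j-1}}\le C_{j+1}({\cal B}_l)\le(y_j+\delta)^2+\delta\le y^{2^{j+1}}+4\delta.$$
By (\ref{eqy}), $y\ge1/(2\ln m)$. As $j$ is fixed and $l>m/\log_2m$, we conclude for large $m$ that, outside $\cal F$,
$$\sum_{\bf u}\widehat{{\cal B}_l}({\bf u})^4=C_2({\cal B}_l)\le y^4(1+l^{-1/3}).$$

Suppose in addition that $\alpha_l\ge y(1-1/l)$. Subtracting the term $\alpha_l^4$ for ${\bf u}={\bf 0}$ shows that Lemma~\ref{LemBases} applies with $\xi=O(l^{-1/12})$. Take $L=\lceil\log_2l\rceil$. The fraction of bases in ${\cal B}_l$ is then at least $(1-o(1))\alpha_l^l$. By Bernoulli's inequality, it is at least
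$$(1-o(1))\,y^l\bigl(1+l(\alpha_l/y-1)\bigr).$$
If instead $\alpha_l<y(1-1/l)$, this last bound is negative and holds trivially. So it holds everywhere outside $\cal F$. Its last factor never exceeds $l/y$. Taking expectations and using Lemma~\ref{LemCube}, we find that
$$Q_{l,l}\ge(1-o(1))\,y^l\left(1-\frac{l2^{-l}}y-\frac ly\Pr[{\cal F}]\right),$$
which proves (\ref{eqGoal}).

\smallskip
{\em Case 3: $\lambda>\ln\ln m$.}
From $2^{-m}\le\Phi=O(e^{-\lambda l})$, we get $\lambda l=O(m)$ and $l=o(m)$. Hence $\Phi\sim T_0+T_1$ by (\ref{eqT}). Put $\tau=\lceil2\log_2m\rceil$ and $t=l-\tau$, and let $\cal G$ be the event that ${\bf w}_1,\ldots,{\bf w}_t$ are linearly independent. Then $\Pr[{\cal G}]=p_t\to1$. We recover $T_0$ inside $\cal G$ and $T_1$ outside it.

The function $g=1-f_t$ has mean $l2^{-l}$, vanishes at $\bf 0$, and is at most $(\tau+1)2^{-\tau}$. Given $\cal G$, and for any ${\bf h}\ne{\bf 0}$, the vector $({\bf h}\cdot{\bf w}_1,\ldots,{\bf h}\cdot{\bf w}_t)$ takes each non-zero value with probability $2^{m-t}/n$. So the conditional expectation of $g$ at this vector is $l2^{-l}(1+1/n)$. By Lemma~\ref{LemMon}, Jensen's inequality, and $\ln(1-g)\ge-g/(1-g)$,
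$$\Pr[{\cal E}\mid{\cal G}]\ge\exp\bigl(-\lambda l(1+O(\tau2^{-\tau}))\bigr)=(1-o(1))e^{-\lambda l}.$$
Thus $\Pr[{\cal E}\cap{\cal G}]\ge(1-o(1))T_0$.

The vectors ${\bf w}_1,\ldots,{\bf w}_t$ have the same span as the $t$ vectors ${\bf c}_1,\ldots,{\bf c}_{t-1}$ and ${\bf c}_t+\cdots+{\bf c}_l$. Therefore, $\cal G$ fails whenever $K=\{{\bf 0},{\bf u}\}$ with $u_t=\cdots=u_l=1$. Exactly $\binom{t-1}k$ such spaces have $z(K)=k$.

Put $\eta=2^{-(l-1)/4}$ and $\theta_0=\max\{y_1-2\eta,0\}$. By (\ref{eqQ}), Jensen's inequality, and Lemma~\ref{LemCube}, we have $Q_{l-1,k}\ge\theta_0^k$ for $k\le3(l-1)/4$. Hence
\begin{align*}
\Pr[{\cal E}\setminus{\cal G}]&\ge p_{l-1}2^{-m}\sum_{k\le3(l-1)/4}\binom{t-1}k\theta_0^k\\
&=(1-o(1))\,2^{-m}(1+\theta_0)^{t-1},
\end{align*}
where the last step uses $\theta_0\le1$ and Chebyshev's inequality. Now $l\eta\to0$ and $\tau y_1\le\tau/\ln^2m\to0$. So $(1+\theta_0)^{t-1}\sim(1+y_1)^l$, and $\Pr[{\cal E}\setminus{\cal G}]\ge(1-o(1))T_1$.

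Adding the two contributions gives $P\ge(1-o(1))\Phi$, which is again a contradiction.
\endofproof

We can now state the main result.

\begin{theorem}\label{Thm2}
There is a sequence $\epsilon_m\to0$ such that the following holds for all sufficiently large $m$, all $3\le l\le n$, and all $m\le r\le n$, with $\Phi$ as in (\ref{eqPhi}). Every parity-check matrix of the Hamming code with $r$ rows satisfies
$$S_l\ge(1-\epsilon_m)\binom nl\Phi(m,r,l),$$
and all but a fraction $\epsilon_m$ of these matrices satisfy
$$S_l\le(1+\epsilon_m)\binom nl\Phi(m,r,l).$$
In particular, $S_l^*(m,r)\sim\binom nl\Phi(m,r,l)$, uniformly in $l$ and $r$.
\end{theorem}
\beginofproof
First let $l\le2m$. By Lemma~\ref{LemMain}, there is a positive $\epsilon=o(1)$, depending only on $m$, such that $P/\Phi\ge1-\epsilon$ for every $r$-set $\cal M$. By Lemma~\ref{LemAv}, the average of $P/\Phi$ is at most one. Markov's inequality, applied to $P/\Phi-1+\epsilon$, shows that $P/\Phi>1+\sqrt\epsilon$ for at most a fraction $\sqrt\epsilon$ of the $r$-sets.

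A random $r$-set spans $V$ with probability at least $p_m>1/4$. So the exceptional sets form at most a fraction $4\sqrt\epsilon$ of the parity-check matrices. Lemma~\ref{LemSets} converts both bounds on $P$ into the stated bounds on $S_l$.

Now let $l>2m$. Each row vanishes in fewer than half of the positions, so it has weight one on at most a fraction $l2^{1-l}$ of the $l$-sets. Since $nl2^{1-l}\to0$, every matrix has $S_l\sim\binom nl$.

It remains to check that $\Phi\to1$ in this range. Lemmas~\ref{LemAv} and \ref{LemMon} give $\Phi\ge\beta^r\to1$. The terms $T_j$ with $j<l-m$ vanish, and those with $j>l-m$ add up to $o(1)$ by (\ref{eqT}). For $j=l-m$,
$$T_j\le\frac{p_m2^{j^2}}{\gamma_j}=\prod_{i=m+1}^{j}(1-2^{-i})^{-1}=1+o(1).$$
\endofproof

Theorem~\ref{Thm2} and Lemma~\ref{LemSmall} give the following simple form.

\begin{corollary}\label{Cor1}
Uniformly for $3\le l\le m/\log_2m$ and $m\le r\le n$,
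$$S_l^*(m,r)\sim\binom nl\left(\left(1-\frac l{2^l}\right)^r+\frac1{2^m}\right).$$
\end{corollary}

For fixed $l$ and $r=m$, this is the estimate $(2^l-l)^m/l!$ of \cite{AW}. To compare $S_l^*$ with $A_l\sim n^{l-1}/l!$, we rewrite the corollary for fixed $l$ as
$$S_l^*(m,r)/A_l\sim1+2^m(1-l2^{-l})^r.$$
Solving for $r$ gives the number of rows needed to come close to the weight enumerator.

\begin{corollary}\label{Cor2}
Fix $l\ge3$ and $\epsilon>0$. As $m\to\infty$, the least number of rows in a parity-check matrix with $S_l\le(1+\epsilon)A_l$ differs by at most $1+o(1)$ from
$$\frac{m+\log_2(1/\epsilon)}{-\log_2(1-l2^{-l})}.$$
\end{corollary}

For the smallest sizes, Corollary~\ref{Cor1} reads
\begin{align*}
S_3^*(m,r)&\sim\tfrac16\bigl(8^m(5/8)^r+4^m\bigr),\\
S_4^*(m,r)&\sim\tfrac1{24}\bigl(16^m(3/4)^r+8^m\bigr),\\
S_5^*(m,r)&\sim\tfrac1{120}\bigl(32^m(27/32)^r+16^m\bigr).
\end{align*}
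The corresponding coefficients of $m$ in Corollary~\ref{Cor2} are approximately $1.475$, $2.409$, and $4.080$.

For a given code and matrix, $S_3/A_3$ is the limiting ratio of the failure probabilities of iterative and maximum-likelihood decoding as the erasure probability tends to zero. Thus $m/\log_2(8/5)+O(1)$ rows are necessary and sufficient to bring this ratio below any fixed constant greater than one.

Theorem~\ref{Thm2} applies to each size separately, and hence to any bounded number of sizes at once. It does not assert that one matrix is asymptotically optimal for all sizes simultaneously. Since it controls only the relative error, it also leaves open the problem studied in \cite{HT,AA} of how many rows eliminate every avoidable stopping set of a given size.

\end{document}
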